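\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Isoperimetric Limit of Unbiased Estimation\\ of a Constant Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment is random, shrinkage can lower the variance of a treatment-effect estimate without adding bias. I determine how far any method can go in this direction. The treatment effect is constant, outcomes and controls are fixed and arbitrary, and only the assignment is random. The standard error of an estimator is then a function $s$ of the vector of untreated outcomes. If the estimator is unbiased and $s$ is continuous, the volume of every bounded smooth set is at most the integral of $s$ over its boundary. For regular $s$, this isoperimetric inequality is asymptotically the only restriction. In a balanced, completely randomized experiment with $n$ units, every solution with Lipschitz constant $O(1/n)$ is attained by an exactly unbiased estimator at all outcome vectors and effect sizes at once, up to a factor $1+o(1)$ and a super-polynomially small fraction of the unadjusted standard error. In the same sense, one unbiased estimator matches the best of any $e^{o(n)}$ such standard errors. The minimax error over a bounded open set of outcomes lies between the inverse Cheeger constant of the set and, asymptotically, that of a small enlargement.
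\end{abstract}

\section*{Introduction}

An experimenter who wants an unbiased estimate still has a great deal of freedom. She can adjust for controls, shrink their coefficients, select among them, or use features of the outcome distribution. \citet{Spiess2017} shows that this freedom has value. With random treatment, Normal noise and at least three Normal controls, James--Stein shrinkage of the control coefficients dominates least squares and remains unbiased, a phenomenon related to the ancillarity paradox of \citet{Brown1990}. Where does this freedom end? Which standard errors can an unbiased estimator have?

I answer this question for a constant treatment effect, with no model for outcomes or controls. Let $z\in\R^N$ be the fixed vector of untreated outcomes, and let $s(z)$ be the standard error that we would like to have at $z$. The criterion is
\begin{equation}\label{eq:sets}
  \vol(A)\;\le\;\int_{\partial A}s\qquad\text{for all bounded smooth open } A\subset\R^N .
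\end{equation}
I establish three properties of this inequality. First, it is necessary in finite samples. It binds every unbiased estimator, and also every biased estimator whose root mean-squared error is at most $s$ at all effect sizes (Theorem~\ref{thm:nec}). Second, for spherically distributed treatment and uniformly continuous $s$, it is sufficient in finite samples, up to an arbitrarily small slack, at any one effect size chosen in advance (Theorem~\ref{thm:sphere}). Third, and this is the main result, it is asymptotically sufficient for binary treatment and for all effect sizes at once, provided $s$ has a Lipschitz constant of the natural order $1/N$ or somewhat larger (Theorem~\ref{thm:main}). The estimator is exactly unbiased if the design is balanced. Its guarantee holds at every $z$, without moment, leverage or boundedness conditions.

Earlier work studies particular adjustments or worst-case risk. \citet{Lin2013}, \citet{Bloniarz2016} and \citet{LeiDing2021} analyze least-squares and lasso adjustments under the randomization distribution. Adjustments based on out-of-sample prediction avoid bias \citep{AronowMiddleton2013,Wager2016,WuGagnon2018}, and \citet{Spiess2025} shows that unbiasedness under arbitrary heterogeneity forces this form. \citet{Sudijono2026} and \citet{Hull2026} find the design-based minimax risk for bounded potential outcomes, and \citet{Kandiros2026} study minimax rates under interference. These papers allow heterogeneous effects, which I do not. In return, I describe whole risk functions, and I am not aware of an earlier description of this kind.

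Several ingredients are borrowed. The necessity proof follows the information-inequality method of \citet{HodgesLehmann1951}, and duality arguments for unbiased estimators go back to \citet{Barankin1949}. The duality between isoperimetry \citep{Cheeger1970} and vector fields is the continuous max-flow min-cut theorem \citep{Strang1983,Grieser2006}. My estimating equation is of the type used by \citet{HodgesLehmann1963} and \citet{Rosenbaum2002}. Normalizing it by a divergence is the degrees-of-freedom adjustment that \citet{BellecZhang2023} develop for convex penalties and Normal designs.

Section~\ref{sec:setup} describes the experiment. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:apps} applies it to specification search, shrinkage and minimax estimation.

\section{Randomized Experiment Setup}\label{sec:setup}

We observe a random assignment $X\in\R^N$, $N\ge 8$, and outcomes
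\begin{equation}\label{eq:model}
  Y=z+\beta X ,
\end{equation}
where $\beta\in\R$ and $z\in\R^N$ are fixed and unknown. An estimator is a Borel function $\hat\beta(Y,X)$. Controls are fixed and known, so they may enter this function in any way. The root mean-squared error is
\[
  R(z,\beta)=\bigl(\E[(\hat\beta(z+\beta X,X)-\beta)^2]\bigr)^{1/2}.
\]
The estimator is \emph{unbiased} if $\E[\hat\beta(z+\beta X,X)]=\beta$ for all $z$ and $\beta$. In that case $R$ is its standard error.

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, the design is known and satisfies
\begin{equation}\label{eq:design}
  |X|^2=N,\qquad \E[XX']=\I_N,\qquad \|X'BX-\tr B\|_p\le\kappa\,p\,\|B\|_F
\end{equation}
for all $B\in\R^{N\times N}$ and $p\ge\log N$. The design is \emph{symmetric} if $X$ and $-X$ have the same distribution. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. Taking $B=vv'$ gives
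\begin{equation}\label{eq:linear}
  \|v'X\|_p\le C\sqrt p\,|v|\qquad(v\in\R^N,\ p\ge\log N).
\end{equation}

Three standard designs are covered. To verify this I use the Hanson--Wright inequality in its moment form \citep{RudelsonVershynin2013}. If $T$ has independent sub-Gaussian coordinates with mean zero and variance one, then $\|T'BT-\tr B\|_p\le C_0\,p\|B\|_F$ for $p\ge1$, where $C_0$ depends only on the largest sub-Gaussian norm.

\emph{Matched pairs.} Here $X$ consists of independent fair signs, and $Y$ and $z$ collect within-pair differences. The design is symmetric and \eqref{eq:design} is immediate.

\emph{Complete randomization.} Let $D\in\{0,1\}^n$ be uniform among assignments with treated share $\bar D\in(0,1)$, and let the outcomes be $y(0)+\Delta D$. Put $N=n-1$, let the columns of $V\in\R^{n\times N}$ be an orthonormal basis of the vectors that sum to zero, and set
\[
  T_i=\frac{D_i-\bar D}{\sqrt{\bar D(1-\bar D)}},\qquad X=\sqrt{N/n}\;V'T,\qquad z=V'y(0),\qquad \beta=\Delta\sqrt{\bar D(1-\bar D)n/N}.
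\]
Multiplying the outcomes by $V'$ gives \eqref{eq:model}. The remaining coordinate is the average outcome. It is not random, and I hold it fixed like the controls. The first two parts of \eqref{eq:design} follow from $|T|^2=n$ and exchangeability. For the third, $T$ is a vector of independent standardized Bernoulli variables conditioned on an event of probability at least $1/(n+1)$. Conditioning inflates $L^p$ norms by at most $(n+1)^{1/p}\le e^2$. Now apply Hanson--Wright to $VBV'$, and note that the factor $N/n$ contributes at most $|\tr B|/n\le\|B\|_F$. Thus $\kappa$ depends only on $\bar D$. The design is symmetric if $\bar D=1/2$. In the regression model of \citet{Spiess2017}, $z$ would be $V'(W\gamma+U)$. Here it is unrestricted.

\emph{Spherical treatment.} Let $X=\sqrt N\,G/|G|$ with $G\sim\mathcal N(0,\I_N)$. This is a Normal treatment, conditional on its norm and rescaled. For $B_0=B-(\tr B/N)\I_N$ we have $G'B_0G=(|G|^2/N)(X'BX-\tr B)$. The two factors are independent and the first has mean one, so \eqref{eq:design} follows again.

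\section{Attainable Standard Errors}\label{sec:main}

I call a locally bounded Borel function $s:\R^N\to[0,\infty)$ \emph{isoperimetric} if
\begin{equation}\label{eq:iso}
  \int u\;\le\;\int s\,|\nabla u|\qquad\text{for all }u\in C_c^\infty(\R^N).
\end{equation}
It is enough to check nonnegative $u$, as can be seen by passing to $\sqrt{u^2+\epsilon^2}-\epsilon$ and letting $\epsilon\to0$. By mollification, \eqref{eq:iso} extends to compactly supported Lipschitz $u$. For continuous $s$ it is equivalent to \eqref{eq:sets}: approximate indicators for one direction, and use the coarea formula and Sard's theorem for the other.

\subsection{A necessary inequality}

An estimator has to follow the effect as the data move along the direction $X$. Averaging this requirement over $z$ gives the following restriction.

\begin{thm}[Standard errors are isoperimetric]\label{thm:nec}
Let $s:\R^N\to[0,\infty)$ be Borel and locally bounded. Suppose that there is an estimator such that either
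\begin{enumerate}
\item[(a)] it is unbiased and $R(z,\beta_0)\le s(z)$ for all $z$ and one value $\beta_0$, or
\item[(b)] $R(z,\beta)\le s(z)$ for all $z$ and $\beta$.
\end{enumerate}
Then $s$ is isoperimetric.
\end{thm}

\begin{proof}
Fix $u\in C_c^\infty(\R^N)$ and let $g(\beta)=\int u(z)\E[\hat\beta(z+\beta X,X)]\,dz$. Let $\beta_0$ be any value with $R(\cdot,\beta_0)\le s$. For $\beta$ near $\beta_0$, a change of variables gives
\[
  g(\beta)=\E\int u\bigl(z-(\beta-\beta_0)X\bigr)\,\hat\beta(z+\beta_0X,X)\,dz .
\]
Since $X$ is bounded and $s$ is bounded near the support of $u$, Fubini's theorem applies and we may differentiate under the integral. Using $\int\nabla u=0$,
\[
  g'(\beta_0)=-\int\E\bigl[X'\nabla u(z)\,\bigl(\hat\beta(z+\beta_0X,X)-\beta_0\bigr)\bigr]\,dz .
\]
By Cauchy--Schwarz and $\E[XX']=\I_N$, we get $|g'(\beta_0)|\le\int s|\nabla u|$.

In case (a), $g(\beta)=\beta\int u$, and the claim follows. In case (b), the bound on $g'$ holds everywhere, and $|g(\beta)-\beta\int u|\le\int s|u|$. Hence $\int u=\lim_{\beta\to\infty}g(\beta)/\beta\le\int s|\nabla u|$.
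\end{proof}

The unadjusted estimator $X'Y/N$, which is the difference in means, has standard error $|z|/N$. It meets \eqref{eq:sets} with equality on every ball around the origin. No unbiased estimator can therefore have a smaller average standard error on any sphere around the origin.

\subsection{From the inequality to an estimator}

The converse starts from a dual form of \eqref{eq:iso}.

\begin{lem}[Max-flow min-cut]\label{lem:dual}
A locally bounded Borel function $s\ge0$ is isoperimetric if and only if there is a Borel field $\phi:\R^N\to\R^N$ with $|\phi|\le s$ and $\dv\phi=1$ in the sense of distributions.
\end{lem}

\begin{proof}
Given $\phi$, we have $\int u=-\int\phi'\nabla u\le\int s|\nabla u|$. Conversely, apply \eqref{eq:iso} to $u$ and $-u$. This shows that $s\nabla u\mapsto-\int u$ is a well-defined linear functional of norm at most one on a subspace of $L^1(\R^N;\R^N)$. By Hahn--Banach it is represented by a Borel field $\psi$ with $|\psi|\le1$. Take $\phi=s\psi$.
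\end{proof}

We can think of $\phi(z)$ as a vector of residuals divided by their degrees of freedom. For a linear smoother $H$ with $\tr H<N$, the field $(\I_N-H)z/(N-\tr H)$ has divergence one. Hence
\begin{equation}\label{eq:smoother}
  s_H(z)=\frac{|(\I_N-H)z|}{N-\tr H}
\end{equation}
is isoperimetric. Leave-one-out prediction errors, divided by $N$, give fields with $\partial_i\phi_i=1/N$ for every $i$. Lemma~\ref{lem:dual} restricts only the sum of these derivatives.

For spherical treatment, the divergence theorem turns such a field into an unbiased estimator. The same device is used in shrinkage theory under spherical symmetry \citep{Brandwein1991}.

\begin{thm}[Exact characterization for spherical treatment]\label{thm:sphere}
Let $X$ be uniform on the sphere of radius $\sqrt N$, let $s\ge0$ be uniformly continuous, and fix $\beta_0$. Then $s$ is isoperimetric if and only if for every $\epsilon>0$ some unbiased estimator has $R(z,\beta_0)\le s(z)+\epsilon$ for all $z$.
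\end{thm}

\begin{proof}
If the estimators exist, apply Theorem~\ref{thm:nec} and let $\epsilon\to0$. If $s$ is isoperimetric, mollify the field from Lemma~\ref{lem:dual} to get a smooth $\phi$ with $\dv\phi=1$ and $|\phi|\le s+\epsilon$. Set
\[
  \hat\beta=\beta_0+X'\phi(Y-\beta_0X).
\]
For $t>0$, the divergence theorem shows that $\E[X'\phi(z+tX)]$ is $\sqrt N$ times the ratio of volume to surface area of a ball of radius $t\sqrt N$. This equals $t$. By symmetry of $X$, the expectation also equals $t$ for $t\le0$. Taking $t=\beta-\beta_0$ shows that $\hat\beta$ is unbiased. Finally, $R(z,\beta_0)=\|X'\phi(z)\|_2=|\phi(z)|$.
\end{proof}

\subsection{One-step correction}

Two obstacles remain. The divergence theorem does not apply to binary treatment, and we do not know a value $\beta_0$ close to $\beta$. I deal with the first by smoothing the field, and with the second by iterating.

Let $s$ be isoperimetric and $L$-Lipschitz, let $\phi$ be as in Lemma~\ref{lem:dual}, and put
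\[
  \phi_\eta(y)=\E[\phi(y+\eta G)],\qquad G\sim\mathcal N(0,\I_N),\quad\eta>0 .
\]
As $\phi$ grows at most linearly, $\phi_\eta$ is smooth and $\dv\phi_\eta=1$ everywhere. Fix a ratio $\theta>0$. Given a guess $b$ that we believe to be within $\tau$ of $\beta$, define the update
\[
  U_\tau(b)=b+\bigl[X'\phi_{\theta\tau}(Y-bX)\bigr]_{-\tau}^{\tau},
\]
where the brackets denote projection onto $[-\tau,\tau]$. The next bound is uniform in $b$, so the guess may be computed from the same data.

\begin{lem}[Error of one update]\label{lem:step}
Fix $z$, $\beta$, $\tau>0$ and $p\ge\log N$, and suppose $\theta^4\ge Np$. Write
\[
  m=s(z)+L\sqrt N\,\theta\tau,\qquad a=\frac p\theta+\frac{(Np)^{3/4}}{\theta^2}.
\]
There is a random variable $\Xi_\tau$, jointly measurable in $(\tau,X)$, such that $|U_\tau(b)-\beta|\le\Xi_\tau$ for all $b$ with $|b-\beta|\le\tau$, and
\[
  \|\Xi_\tau\|_2\le(1+Ca)\,m,\qquad\|\Xi_\tau\|_p\le C(\sqrt p+a)\,m .
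\]
\end{lem}

\begin{proof}
Let $\eta=\theta\tau$, and define
\[
  \rho(x)=\sup_{|t|\le\tau}\bigl|x'\phi_\eta(z-tx)-x'\phi_\eta(z)+t\bigr|,\qquad \Xi_\tau=|X'\phi_\eta(z)|+\rho(X).
\]
With $t=b-\beta$, the error $U_\tau(b)-\beta$ is the projection of $t+X'\phi_\eta(z-tX)$ onto $[t-\tau,t+\tau]$. This interval contains zero, so $|U_\tau(b)-\beta|\le\Xi_\tau$.

View $F=\phi(z+\eta G)$ as an element of the Hilbert space of square-integrable, $\R^N$-valued functions of $G$. Since $|F|\le s(z)+L\eta|G|$, its norm is at most $m$. In particular $|\phi_\eta(z)|\le m$. By \eqref{eq:design} and \eqref{eq:linear}, it remains to prove $\|\rho(X)\|_p\le Cam$. By continuity in $t$ and monotone convergence, it suffices to prove this bound with the supremum replaced by evaluation at an arbitrary measurable $t=t(x)\in[-\tau,\tau]$.

Put $h_x=-t(x)x/\eta$. Shifting the Normal distribution gives
\[
  \phi_\eta(z-t(x)x)=\E\bigl[F\,e^{h_x'G-|h_x|^2/2}\bigr].
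\]
The Jacobian of $\phi_\eta$ at $z$ is $B=\E[FG']/\eta$. It has $\tr B=1$, and $\|B\|_F\le m/\eta$ by Bessel's inequality. Therefore
\begin{equation}\label{eq:split}
  x'\phi_\eta(z-t(x)x)-x'\phi_\eta(z)+t(x)=-t(x)\,(x'Bx-\tr B)+\langle F,k_x\rangle,
\end{equation}
where $k_x=x\,(e^{h_x'G-|h_x|^2/2}-1-h_x'G)$. At $x=X$, the first term has $L^p$ norm at most $\kappa pm/\theta$ by \eqref{eq:design}.

For the second term, a Normal integral gives
\[
  \langle k_x,k_{\tilde x}\rangle=x'\tilde x\,(e^w-1-w),\qquad w=h_x'h_{\tilde x},\qquad|w|\le|x'\tilde x|/\theta^2 .
\]
Let $\tilde X$ be an independent copy of $X$, and let $g(X)$ have norm one in $L^{p/(p-1)}$. By Cauchy--Schwarz in the Hilbert space and then H\"older's inequality,
\[
  \bigl(\E[g(X)\langle F,k_X\rangle]\bigr)^2\le m^2\E\bigl[g(X)g(\tilde X)\langle k_X,k_{\tilde X}\rangle\bigr]\le m^2\,\|\langle k_X,k_{\tilde X}\rangle\|_p .
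\]
Take the supremum over $g$, use $|e^w-1-w|\le w^2e^{|w|}$, and write $\zeta=|X'\tilde X|/\sqrt N$. Since $\sqrt N/\theta^2\le1/\sqrt p$, we obtain
\begin{equation}\label{eq:kernel}
  \|\langle F,k_X\rangle\|_p^2\le m^2\,\frac{N^{3/2}}{\theta^4}\,\|\zeta\|_{6p}^3\,\bigl\|e^{\zeta/\sqrt p}\bigr\|_{2p}.
\end{equation}
Applying \eqref{eq:linear} conditionally on $\tilde X$ gives $\|\zeta\|_j\le C\sqrt{\max(j,p)}$ for all $j\ge1$. It follows that $2\sqrt p\,\|\zeta\|_j\le Cp+j/(4e)$, and hence
\[
  \E\bigl[e^{2\sqrt p\,\zeta}\bigr]\le\sum_{j\ge0}\frac{(2Cp)^j+(j/(2e))^j}{j!}\le e^{2Cp}+2 .
\]
The last factor in \eqref{eq:kernel} is thus bounded by a constant. We conclude that $\|\langle F,k_X\rangle\|_p\le Cm(Np)^{3/4}/\theta^2$. Together with \eqref{eq:split}, this proves the lemma.
\end{proof}

\subsection{Binary treatment and unknown effect size}

As long as $\tau$ is much larger than $s(z)$, an update with a suitable $\theta$ halves the error bound with high probability. Once $\tau$ is only moderately larger than $s(z)$, one more update has standard error close to $s(z)$. This leads to the main result, which covers every design that satisfies \eqref{eq:design}.

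\begin{thm}[Isoperimetric standard errors are attainable]\label{thm:main}
Let $s$ be isoperimetric and $L$-Lipschitz. Let $q\ge\log N$, and suppose that
\[
  \delta=q\,(LN^{7/8})^{2/3}\le c .
\]
Then there is an estimator with
\begin{equation}\label{eq:main}
  R(z,\beta)\le(1+C\delta)\Bigl(s(z)+e^{-q}\,\frac{|z|}N\Bigr)\qquad\text{for all }z\in\R^N,\ \beta\in\R .
\end{equation}
If the design is symmetric, this estimator is unbiased. The constants $c$ and $C$ depend only on $\kappa$.
\end{thm}

\begin{proof}
Applying \eqref{eq:sets} to large balls shows that $L\ge1/N$. The function $s(z)+e^{-q}|z|/N$ is isoperimetric and $2L$-Lipschitz. After adjusting constants, we may therefore assume
\begin{equation}\label{eq:floor}
  s(y)\ge e^{-q}|y|/N\qquad\text{for all }y,
\end{equation}
and prove that $R(z,\beta)\le(1+C\delta)s(z)$.

\emph{Tuning.} Put
\[
  \omega=(LN^{7/8})^{2/3}=\delta/q,\qquad\theta=N^{3/8}\omega^{-1/2},\qquad p=10q .
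\]
For small $c$ we have $N^{-1/12}\le\omega\le1$ and $\theta^4\ge Np$, as well as
\[
  L\sqrt N\,\theta=\omega,\qquad N^{3/4}/\theta^2=\omega,\qquad 1/\theta\le\omega,\qquad L\sqrt N\le\omega .
\]
Lemma~\ref{lem:step} thus gives, for every $\tau>0$,
\begin{equation}\label{eq:xi}
  \|\Xi_\tau\|_2\le(1+C_1\delta)\bigl(s(z)+\omega\tau\bigr),\qquad\|\Xi_\tau\|_p\le C_1\sqrt q\,\bigl(s(z)+\omega\tau\bigr),
\end{equation}
where $C_1\ge1$ depends only on $\kappa$. Set $\Lambda=8eC_1\sqrt q$, and take $c$ so small that $\Lambda\omega\le1/4$.

\emph{The estimator.} Start from $b_0=X'Y/N$, and write $y_j=Y-b_jX$. If $y_0=0$, return $b_0$. Otherwise let $\tau_0$ be the integer power of two in $[\,|y_0|,2|y_0|)$. As long as $\tau_j>\Lambda s(y_j)$, set
\[
  b_{j+1}=U_{\tau_j}(b_j),\qquad\tau_{j+1}=\tau_j/2 .
\]
The loop ends, by \eqref{eq:floor} and $|y_j|\ge|y_0|>0$. Let $b$ be its last value, and return
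\[
  \hat\beta=\frac1{\hat\tau}\int_{\hat\tau}^{2\hat\tau}U_\tau(b)\,d\tau,\qquad\hat\tau=4\Lambda\,s(Y-bX).
\]

\emph{A crude bound and unbiasedness.} We always have $|b-\beta|\le|z|/\sqrt N+2\tau_0\le5|z|$ and $|\hat\beta-b|\le2\hat\tau\le8\Lambda(s(z)+5|z|)$. By \eqref{eq:floor} and $N\le e^q$,
\begin{equation}\label{eq:crude}
  |\hat\beta-\beta|\le Ce^{3q}s(z),
\end{equation}
and this also holds when $y_0=0$.

Adding $tX$ to $Y$ adds $t$ to every iterate. Replacing $X$ by $-X$ while holding $Y$ fixed changes the sign of every iterate. Neither operation changes the residuals $y_j$ or the scales. Hence
\[
  \hat\beta(z+\beta X,X)-\beta=\hat\beta(z,X)=-\hat\beta(z,-X).
\]
For fixed $z$ the error is bounded and odd in $X$, so it has mean zero in a symmetric design.

\emph{A good event.} If $z=0$ the error is zero, so let $z\ne0$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] $(X'z)^2\le\frac34N|z|^2$, and
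\item[(ii)] $\Xi_\tau\le\tau/2$ for every integer power of two $\tau$ with $\Lambda s(z)/2<\tau\le2|z|$.
\end{enumerate}
Since $q\le cN^{1/12}$, Markov's inequality and \eqref{eq:linear} show that (i) fails with probability at most $e^{-p}$ when $c$ is small. For each $\tau$ in (ii), \eqref{eq:xi} gives
\[
  \|\Xi_\tau\|_p\le\frac{\Lambda}{8e}\Bigl(\frac2\Lambda+\omega\Bigr)\tau\le\frac\tau{2e},
\]
so $\Xi_\tau>\tau/2$ has probability at most $e^{-p}$. By \eqref{eq:floor} there are at most $Cq$ such scales. The complement of $\mathcal G$ therefore has probability at most $Ce^{-9q}$. By \eqref{eq:crude},
\begin{equation}\label{eq:bad}
  \|(\hat\beta-\beta)\mathbf 1_{\mathcal G^c}\|_2\le Ce^{-q}s(z)\le C\delta\,s(z).
\end{equation}

\emph{The loop on the good event.} I claim that $|b_j-\beta|\le\tau_j$ at every stage. For $j=0$, (i) gives $\tau_0\ge|y_0|\ge|z|/2\ge|b_0-\beta|$. If the claim holds at stage $j$, then
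\begin{equation}\label{eq:lip}
  |s(y_j)-s(z)|\le L\sqrt N\,\tau_j\le\omega\tau_j\le\tau_j/(4\Lambda).
\end{equation}
If the loop continues, \eqref{eq:lip} implies $\tau_j>\Lambda s(z)/2$. Then (ii) applies and gives $|b_{j+1}-\beta|\le\tau_j/2$, which proves the claim. When the loop stops, \eqref{eq:lip} implies
\[
  |b-\beta|\le\tau_j\le2\Lambda s(z).
\]

\emph{The last step on the good event.} Put $\tau^*=4\Lambda s(z)$ and $\epsilon=2\Lambda\omega$, so that $\epsilon\le\min(1/2,C\delta)$. By \eqref{eq:lip} and the last display, $|\hat\tau/\tau^*-1|\le\epsilon$. In particular $\hat\tau\ge|b-\beta|$, so Lemma~\ref{lem:step} applies to every $\tau\in[\hat\tau,2\hat\tau]$. On $\mathcal G$,
\[
  |\hat\beta-\beta|\le\frac1{(1-\epsilon)\tau^*}\int_{(1-\epsilon)\tau^*}^{2(1+\epsilon)\tau^*}\Xi_\tau\,d\tau .
\]
The range of integration is no longer random, and on it $\omega\tau\le3\omega\tau^*=6\epsilon s(z)$. Minkowski's inequality and \eqref{eq:xi} give
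\[
  \|(\hat\beta-\beta)\mathbf 1_{\mathcal G}\|_2\le\frac{1+3\epsilon}{1-\epsilon}\,(1+C_1\delta)(1+6\epsilon)\,s(z)\le(1+C\delta)\,s(z).
\]
Adding \eqref{eq:bad} completes the proof.
\end{proof}

The leading case is $L=K/N$ with $K$ fixed. It says that changing the outcomes by $\epsilon$ in root mean square changes $\sqrt N s$ by at most $K\epsilon$. With $q=\log^2N$, the factor in \eqref{eq:main} is then $1+O(N^{-1/12}\log^2N)$, and the additive term is $N^{-\log N}$ times the unadjusted standard error.

Some additive term is unavoidable in a discrete design. Suppose that $x_0$ has positive probability, and let $H$ be the projection onto its span. Then $s_H$ vanishes at $\pm x_0$. But $(z,\beta)=(x_0,-1)$ and $(z,\beta)=(-x_0,1)$ produce the same data when $X=x_0$, so no estimator has zero error at both.

Combining Theorems~\ref{thm:nec} and~\ref{thm:main} shows that unbiased shrinkage is the general case. Any sufficiently regular gain that holds at all effect sizes can be had without bias.

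\begin{cor}[Removing bias is asymptotically free]\label{cor:free}
Let the design be symmetric. Suppose that some estimator, biased or not, has $R(z,\beta)\le s(z)$ for all $z$ and $\beta$, where $s$ is $L$-Lipschitz. If $q\ge\log N$ and $\delta\le c$ as in Theorem~\ref{thm:main}, then an unbiased estimator satisfies \eqref{eq:main}.
\end{cor}

\section{Specification Search and Minimax Interpretation}\label{sec:apps}

The characterization replaces questions about estimators by questions about the inequality \eqref{eq:iso}, in which the design no longer appears.

\subsection{Choosing among many estimators}

Suppose that we have $J$ candidate standard errors and would like to have the smallest one at each $z$. The following argument uses weights in the spirit of \citet{LeungBarron2006}.

\begin{prop}[Minima are nearly isoperimetric]\label{prop:min}
Let $s_1,\dots,s_J$ be isoperimetric and $L$-Lipschitz, where $J\ge2$ and $\nu=\sqrt{L\log J}\le1/8$. Then $(1+12\nu)\min_js_j$ is isoperimetric.
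\end{prop}

\begin{proof}
We may assume that all $s_j$ are positive, by adding a constant and letting it tend to zero. Let $\lambda=\sqrt{\log J/L}\ge1$ and
\[
  \bar s=\Bigl(\frac1J\sum_js_j^{-\lambda}\Bigr)^{-1/\lambda},\qquad w_j=\frac1J\Bigl(\frac{\bar s}{s_j}\Bigr)^{\lambda+1},\qquad\Omega=\sum_jw_j .
\]
Then $\bar s\le e^\nu\min_js_j$ and $\sum_jw_js_j=\bar s$. Jensen's inequality gives $\Omega\ge1$. Almost everywhere $\nabla\bar s=\sum_jw_j\nabla s_j$, so $|\nabla\bar s|\le L\Omega$ and
\[
  \sum_js_j|\nabla w_j|\le(\lambda+1)\sum_js_jw_j\Bigl(\frac{L\Omega}{\bar s}+\frac L{s_j}\Bigr)=2(\lambda+1)L\Omega\le4\nu\Omega .
\]
For $u\ge0$, apply \eqref{eq:iso} for $s_j$ to $uw_j$ and sum over $j$. This yields $\int u\Omega\le\int\bar s|\nabla u|+4\nu\int u\Omega$, and hence $(1-4\nu)\int u\le\int\bar s|\nabla u|$. Finally, $e^\nu/(1-4\nu)\le1+12\nu$ on $[0,1/8]$.
\end{proof}

Theorem~\ref{thm:main} with $q=\log^2N$ now gives an oracle inequality with leading constant one.

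\begin{cor}[Unbiased specification search]\label{cor:search}
Let the design be symmetric. Let $s_1,\dots,s_J$ be isoperimetric and $(K/N)$-Lipschitz, with $\log J\le N/(64K)$. For $N\ge N_0$, there is an unbiased estimator such that, for all $z$ and $\beta$,
\[
  R(z,\beta)\le\Bigl(1+C\sqrt{\frac{\log J}N}+C\,\frac{\log^2N}{N^{1/12}}\Bigr)\Bigl(\min_js_j(z)+N^{-\log N}\frac{|z|}N\Bigr).
\]
Here $C$ and $N_0$ depend only on $K$ and $\kappa$.
\end{cor}

Searching over $e^{o(N)}$ candidates is thus asymptotically free. This range cannot be enlarged. Let $a=\sqrt{2/\pi}$, and let $f$ range over the $2^\ell$ vectors whose first $\ell$ entries are $\pm a/\sqrt N$ and whose other entries are zero. The unbiased estimator $X'(Y-f)/N$ has standard error $|z-f|/N$. For $z$ uniform on the unit sphere, $\E|z_i|\ge a/\sqrt N$, so
\[
  \E\min_f|z-f|^2=1-\frac{2a\ell}{\sqrt N}\E|z_1|+\frac{a^2\ell}N\le1-\frac\ell{2N}.
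\]
By \eqref{eq:sets} for the unit ball, an isoperimetric multiple of $\min_f|z-f|/N$ needs a factor of at least $(1-\ell/(2N))^{-1/2}$. This stays away from one when $\ell$ is proportional to $N$.

\subsection{Shrinking and selecting controls}

If $H$ is symmetric with eigenvalues in $[0,1]$ and $\tr H\le N/2$, then $s_H$ in \eqref{eq:smoother} is $(2/N)$-Lipschitz. Corollary~\ref{cor:search} therefore applies to any $e^{o(N)}$ smoothers of this kind. I give two examples.

First, let $Q$ be the projection onto the span of $k\le N/2$ linearly independent controls, and let $P=\I_N-Q$. Take $H=tQ$ for $t\in\{0,1/N,\dots,1\}$. Rounding $t\in[0,1]$ up to this grid increases $s_{tQ}$ by at most a factor $1+2/N$. If $|Qz|^2/k\ge|Pz|^2/(N-k)>0$, then
\[
  \min_{0\le t\le1}s_{tQ}(z)=\Bigl(\frac{(N-k)^2}{|Pz|^2}+\frac{k^2}{|Qz|^2}\Bigr)^{-1/2},\qquad\text{attained at}\quad t=1-\frac k{N-k}\,\frac{|Pz|^2}{|Qz|^2}.
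\]
Up to degrees-of-freedom corrections, the minimizer is the James--Stein factor of \citet{Spiess2017}. Here it arises for a fixed outcome vector and fixed controls.

Second, take any number $k$ of controls, possibly more than $N$, and let $H$ range over the projections onto at most $k_0\le k$ of them. Then $\log J\le k_0\log(ek/k_0)$. If this is $o(N)$, one unbiased estimator attains $\min_Hs_H(z)$ in the sense of Corollary~\ref{cor:search}. It does as well as the subset with the best in-sample fit, whatever the leverages and correlations of the controls.

\subsection{Minimax error and the Cheeger constant}

Suppose that we only know that $z$ lies in a nonempty bounded open set $A$. Define the minimax error and the Cheeger constant by
\[
  M(A)=\inf_{\hat\beta}\ \sup_{z\in A,\ \beta\in\R}R(z,\beta),\qquad h(A)=\inf\Bigl\{\int|\nabla u|:\ u\in C_c^\infty(A),\ u\ge0,\ \int u=1\Bigr\}.
\]
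Thus $h(A)$ is the infimum of the ratio of surface area to volume over smooth sets inside $A$. A ball of radius $r$ has Cheeger constant $N/r$.

\begin{cor}[Minimax error]\label{cor:cheeger}
Let $A$ lie in the ball of radius $r$ around the origin. For $0<\epsilon\le1$, put $A^\epsilon=\{z:\dist(z,A)<\epsilon r\}$ and $\delta_\epsilon=\epsilon^{-2/3}N^{-1/12}\log N$. Then $M(A)\ge1/h(A)$. If $\delta_\epsilon\le c$, then
\[
  M(A)\le(1+C\delta_\epsilon)/h(A^\epsilon),
\]
and in a symmetric design an unbiased estimator achieves this upper bound. In particular, if $A$ is convex and contains a ball of radius $r/K$, then $M(A)h(A)=1+O(N^{-1/20}\log N)$ as $N\to\infty$ with $K$ and $\kappa$ fixed.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:nec}(b) uses the risk bound only near the support of $u$. Taking $u\in C_c^\infty(A)$ gives the lower bound.

For the upper bound, let $a=1/h(A^\epsilon)$. Comparison with balls gives $\epsilon r/N\le a\le2r/N$. Put $L=4/(\epsilon N)$ and $s(z)=a+L\dist(z,A)$. Let $\chi$ equal one where $\dist(z,A)\le\epsilon r/3$, equal zero where $\dist(z,A)\ge2\epsilon r/3$, and be linear in the distance in between. Where $\chi<1$ we have $|z|/N\le L\dist(z,A)\le s(z)$. For $u\ge0$, apply the definition of $a$ to $u\chi$, and apply \eqref{eq:iso} for $|z|/N$ to $u(1-\chi)$. Adding the results,
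\[
  \int u\le\int s|\nabla u|+\int u\,\Bigl(a+\frac{|z|}N\Bigr)|\nabla\chi|\le\int s|\nabla u|+3L\int u .
\]
For small $c$ we have $\epsilon\ge N^{-1/8}$ and $L\le4\delta_\epsilon\le1/6$. So $s/(1-3L)$ is isoperimetric and $2L$-Lipschitz. Apply Theorem~\ref{thm:main} with $q=\log N$. On $A$ we have $s=a$ and $e^{-q}|z|/N\le La$, which gives the bound.

In the convex case, $A^\epsilon$ is contained in a copy of $A$ dilated by $1+K\epsilon$. Hence $h(A^\epsilon)\ge h(A)/(1+K\epsilon)$. Take $\epsilon=N^{-1/20}$.
\end{proof}

The estimators in \citet{Spiess2017} reduce variance through out-of-sample prediction. The next example shows that prediction need not reach the limit. Consider matched pairs, and call an estimator a \emph{prediction adjustment} if it equals $N^{-1}\sum_iX_i(Y_i-g_i)$, where $g_i$ depends only on the data of the other pairs. The constant below comes from the density of least Fisher information on an interval \citep{Huber1974}.

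\begin{prop}[Prediction does not exhaust the gains]\label{prop:cube}
For matched pairs and $A=(-1,1)^N$, we have $\sqrt N\,M(A)\to1/\pi$, and unbiased estimators attain this limit. Every prediction adjustment has $\sup_{z\in A}\sqrt N\,R(z,0)\ge1$.
\end{prop}

\begin{proof}
Approximating $u=\prod_i\cos^2(\pi z_i/2)$ by test functions gives $h(A)\le(\int_A|\nabla u|^2/u)^{1/2}=\pi\sqrt N$.

For the other direction, fix $0<a<\pi/2$. Let $v:\R\to\R$ be bounded with two bounded derivatives, and let $v(t)=\tan(at)$ on $[-1,1]$. Put $\psi(z)=(v(z_i))_{i\le N}$. The function $v'-a-av^2$ is Lipschitz and vanishes on $[-1,1]$. With $r=\sqrt N$ and $\epsilon=N^{-1/20}$, it follows that $\dv\psi\ge(a-o(1))N+a|\psi|^2$ uniformly on $A^\epsilon$. On this set,
\[
  \dv\frac\psi{\sqrt{1+|\psi|^2}}\ge\frac{\dv\psi-\sup|v'|}{\sqrt{1+|\psi|^2}}\ge(2a-o(1))\sqrt N .
\]
The field on the left has norm at most one, so integration by parts gives $h(A^\epsilon)\ge(2a-o(1))\sqrt N$. Apply Corollary~\ref{cor:cheeger} and let $a\to\pi/2$.

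For a prediction adjustment, take $\beta=0$ and draw $z$ uniformly from $\{-t,t\}^N$, where $0<t<1$. Each $g_i$ is independent of $(X_i,z_i)$, so $\sum_iX_ig_i$ is uncorrelated with $\sum_iX_iz_i$. The average of $R(z,0)^2$ is therefore at least $t^2/N$. Let $t\to1$.
\end{proof}

\section*{Conclusion}

With a constant treatment effect and balanced random assignment, the precision of unbiased estimators is governed by one geometric inequality. It is necessary in finite samples, and it is sufficient in large samples for standard errors with a Lipschitz constant of order $1/N$. Shrinkage of control coefficients, selection of controls and minimax estimation all correspond to particular solutions.

The results have three limits. The error rate in Theorem~\ref{thm:main} is slow, and I do not know the weakest regularity condition on $s$ under which the theorem holds. The estimator requires a flow and Normal integrals in $N$ dimensions, and I make no claim that it is cheap to compute. Finally, the lower bounds carry over to any model that includes constant effects, but the constructions do not. Prediction adjustments remain unbiased under heterogeneous effects, and Proposition~\ref{prop:cube} shows that restricting attention to them can cost a factor $\pi^2$ in variance when effects are constant.

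\end{document}
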